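# Distributional and Data Shapley Values in High Dimensions: Analytic Formulas and Limit Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional Shapley value (DShapley) of a point is the mean of its data Shapley value over random datasets. We determine this mean, and the entire limiting law of the data Shapley value around it, when the dimension may be as large as the sample size. The results hold for ridge-penalized learning with a smooth convex loss, including logistic regression and least squares. Inputs may follow any norm-bounded sub-Gaussian distribution, and no model is assumed for the labels. DShapley is an integral of three terms that can be evaluated without training on any subset. Data Shapley is asymptotically a functional of a Gaussian process. It concentrates around DShapley when the dimension is negligible relative to the sample size, and this condition cannot be relaxed. In proportional dimension its fluctuations can be of the same order as the values themselves.

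## 1 Introduction

Data Shapley divides the performance of a trained model among its training points (Ghorbani and Zou, 2019; Jia et al., 2019). The share of a point depends on which other points were collected. Ghorbani et al. (2020) removed this dependence by averaging over datasets, which gives DShapley. Anyone who prices data in this way faces two questions. Which properties of a point determine its DShapley? How close to this average is the value that the point actually receives?

Kwon, Rivas and Zou (2021) answered the first question for least squares with Gaussian inputs and a correctly specified linear model. For sub-Gaussian inputs they obtained upper and lower bounds. For classification they bounded the value in a least squares surrogate, which leaves the value for the classifier itself undetermined. Liu et al. (2026) answered both questions for penalized convex losses in fixed dimension, where rescaled data Shapley converges to a deterministic integral of influence functions.

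We answer both questions when the dimension $p$ may be comparable to the dataset size $m$. **Theoretical contributions:** Theorem 3 gives DShapley for a general smooth convex loss and a general data distribution. Theorem 5 gives every moment of data Shapley, and hence its limiting law. Corollary 6 and two examples show that data Shapley is asymptotically a function of the valued point when $p=o(m)$, and that this can fail at every positive ratio $p/m$. **Algorithmic contributions:** the formula replaces subset retraining by population equations, which are solved once and reused for all points.

**Related works.** Kwon and Zou (2022) and Wu et al. (2024) studied the fluctuations of marginal contributions for coalitions of size up to about $\sqrt m$. Covert et al. (2024) proposed scaling laws for expected marginal contributions, and Tamine et al. (2026) found leading-order asymptotics for dataset valuation. In proportional dimension, Cui (2026) characterized leave-one-out parameter changes for isotropic Gaussian inputs.

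Our proofs build on the leave-one-out method of El Karoui (2018); see also Sur and Candès (2019) and Louart (2026). The unperturbed form of our population equations goes back to the replica calculation of Malzahn and Opper (2002), and we do not claim it as new. Yaakoubi et al. (2026) and Zhang et al. (2026) proved related risk formulas for non-Gaussian data under concentration assumptions. Loureiro et al. (2022) and Bellec and Koriyama (2024) derived equations for the correlation between fitted models under Gaussian designs. We also use the idea behind second-order Poincaré inequalities (Chatterjee, 2009) and the generator form of Stein's method (Barbour, 1990).

A risk formula with an $o(1)$ error does not determine Shapley values, which are averages of risk differences of order $1/m$. We resolve these differences, jointly over overlapping coalitions.

## 2 Preliminaries

A data point is $z=(x,y)$ with $x\in\mathbb R^p$. For a utility $U$, let $\Delta(z;S)=U(S\cup\{z\})-U(S)$. Let $B$ consist of $m-1$ independent draws from a distribution $P$. Data Shapley and DShapley of a point $z^*$ are
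$$
\phi(z^*;B)=\frac1m\sum_{j=1}^m\binom{m-1}{j-1}^{-1}\sum_{S\subseteq B,\ |S|=j-1}\Delta(z^*;S),\qquad \nu(z^*)=\mathbb E_B\,\phi(z^*;B). \tag{1}
$$

Let $\ell(y,h)$ be a training loss, $v(y,h)$ a test loss and $Q$ a test distribution. Primes denote derivatives in $h$. Put $V(\beta)=m\,\mathbb E_Q[v(Y,X^T\beta)-v(Y,0)]$. For $\gamma>0$, the estimator and utility are
$$
\hat\beta_S=\arg\min_\beta\ \sum_{i\in S}\ell(y_i,x_i^T\beta)+\frac\gamma2|\beta|^2,\qquad U(S)=-\frac1mV(\hat\beta_S). \tag{2}
$$
Thus $U(S)$ is the reduction in test risk achieved by training on $S$. We fix $\gamma$ and constants $L_1,L_2,\dots$ that do not depend on $m$.

**Definition 1 (Admissible distribution).** A distribution of $(X,Y)$ is *admissible* if $|X|\le1$ almost surely and, for all integers $r\ge1$ and all $u\in\mathbb R^p$,
$$
\|u^TX\|_{L^r}\le L_r|u|/\sqrt m,\qquad \|\ell'(Y,0)\|_{L^r}+\|v'(Y,0)\|_{L^r}\le L_r .
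$$

**Standing assumptions.** The loss $\ell$ is convex in $h$, and $|\partial_h^r\ell|,|\partial_h^rv|\le L_r$ for every $r\ge2$. The distributions $P$ and $Q$ are admissible. The valued point $z^*$ is drawn independently of $B$ from any admissible distribution, so it may be mislabeled or come from a shifted population.

The logistic, squared and pseudo-Huber losses qualify. The condition on inputs holds for $X=X_0/\sqrt{Cm}$ whenever $X_0$ has bounded sub-Gaussian norm and $|X_0|^2\le Cm$. In terms of $X_0$, (2) is the summed loss divided by $m$ plus a fixed ridge penalty. We do not assume independent coordinates, concentration of $|X|$, or any relation between $X$ and $Y$. The dimension enters only through Definition 1.

For a random quantity $A$ and a number $a$, we write $A\prec a$ or $A=O_\prec(a)$ if $\|A\|_{L^q}\le C_{q,\varepsilon}m^\varepsilon a$ for all $q\ge1$ and $\varepsilon>0$. The constants may also depend on $\gamma$, on $(L_r)$ and on fixed integers such as the order of a moment, but on nothing else.

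## 3 Distributional Shapley values for regression and classification

### 3.1 A reformulation of marginal contributions

For $\tau\ge0$, let $g=g(y,h,\tau)$ be the unique solution of
$$
g=-\ell'(y,h+\tau g). \tag{3}
$$
This is the residual of a point after fitting, when its prediction before fitting is $h$ and its leverage is $\tau$. For the loss $(y-h)^2/2$, we have $g=(y-h)/(1+\tau)$. For the logistic loss with $y=\pm1$, it solves $g=y/(1+e^{y(h+\tau g)})$.

Add $sV(\beta)$ to the objective in (2). Here $|s|\le s_0$, where $s_0$ is a constant with $s_0\|\nabla^2V\|\le\gamma/2$. Let $\beta$ be the minimizer and $G$ the inverse Hessian there. A dot denotes a derivative in $s$ at $s=0$.

**Proposition 1 (A general form of marginal contributions).** Let $S\sim P^n$ be independent of $z^*$, with $n<m$. With $g=g(y^*,x^{*T}\beta,x^{*T}Gx^*)$ evaluated at $s=0$,
$$
m\,\Delta(z^*;S)=g\,x^{*T}\dot\beta+\tfrac12\,g^2\,x^{*T}\dot Gx^*+O_\prec(m^{-1/2}).
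$$

A marginal contribution therefore depends on the coalition through four numbers. We next describe their distribution.

### 3.2 The population equations

Let $w=(\mu,K,\Omega)$ consist of a vector and two positive semidefinite matrices. Put $\|w\|=|\mu|/\sqrt m+\|K\|+\|\Omega\|$ and $R=(\gamma I+K)^{-1}$. To each input $x$ we attach a mean prediction, a variance and a leverage:
$$
\omega=x^T\mu,\qquad c=x^TR\Omega Rx,\qquad \tau=x^TRx .
$$
Given $(X,Y)$, let $h\sim\mathcal N(\omega(X),c(X))$ and $g=g(Y,h,\tau(X))$. Consider the system
$$
\begin{aligned}
\gamma\mu&=tm\,\mathbb E_P[Xg]-sm\,\mathbb E_Q[Xv'(Y,h)],\\
K&=-tm\,\mathbb E_P[XX^Tg']+sm\,\mathbb E_Q[XX^Tv''(Y,h)],\\
\Omega&=tm\,\mathbb E_P[XX^Tg^2].
\end{aligned} \tag{4}
$$
We write it as $w=T_{t,s}(w)$. The parameter $t\in[0,1]$ is the relative size of a coalition. We abbreviate $T_t=T_{t,0}$ and write $DT_t$ for its derivative in $w$.

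**Proposition 2 (Solvability).** For every $t\in[0,1]$, the equation $w=T_t(w)$ has a unique solution $w_t$, and $I-DT_t(w_t)$ is invertible. Define
$$
\dot w_t=\big(I-DT_t(w_t)\big)^{-1}\partial_sT_{t,s}(w_t). \tag{5}
$$
The inverse is bounded, and $w_t$ and $\dot w_t$ are bounded and Lipschitz in $t$, with constants depending only on $\gamma$ and $(L_r)$.

Equation (5) is the linear system obtained by differentiating (4) in $s$. It determines $\dot R_t=-R_t\dot K_tR_t$ and, by the product rule, $\dot\omega_t$, $\dot c_t$ and $\dot\tau_t$.

### 3.3 An analytic expression for DShapley

**Theorem 3 (DShapley for a convex loss).** Under the standing assumptions,
$$
m\,\nu(z^*)=\int_0^1\Big(\dot\omega_t\,\mathbb E[g]+\tfrac12\,\dot c_t\,\mathbb E[g']+\tfrac12\,\dot\tau_t\,\mathbb E[g^2]\Big)dt+O_\prec(m^{-1/4}). \tag{6}
$$
All coefficients are evaluated at $x^*$, $g=g(y^*,h,\tau_t)$, and the expectations are over $h\sim\mathcal N(\omega_t,c_t)$.

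The first term measures whether the point moves the fit in a direction that lowers test risk. The second measures how the point corrects sampling error left by the other points. The third is the effect of the noise that its own residual adds to the fit.

The last two terms are $O_\prec(p/m)$. Setting $\tau=c=0$ turns the first term into the fixed-dimensional Shapley density of Liu et al. (2026). When $p$ is comparable to $m$, all three terms can be of order one. For the logistic loss, (6) values the point for logistic regression itself, with no least squares surrogate.

**Efficient computation of DShapley.** Algorithm 1 evaluates (6) with $N$ nodes. By Proposition 2, the quadrature error in $m\nu$ is $O_\prec(1/N)$. After the population equations are solved, each point costs $O(Np^2)$ operations and $O(N)$ one-dimensional integrals. The algorithm takes expectations under $P$ and $Q$ as given.

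> **Algorithm 1: DShapley for a smooth convex loss.**
> For $t=1/N,2/N,\dots,1$:
> 1. Solve $w_t=T_t(w_t)$.
> 2. Solve the linear system (5).
> 3. For each point, add $1/(Nm)$ times the integrand of (6) to its value.

## 4 The limiting law of data Shapley values

Two coalitions drawn from the same dataset overlap, so their marginal contributions are correlated. Consider $k$ coalitions of relative sizes $t_1,\dots,t_k$. Their relative overlaps are $\pi_{aa}=t_a$ and $\pi_{ab}=t_at_b$ for $a\ne b$. A subscript $a$ refers to $w_{t_a}$.

To each point $z$ we attach a Gaussian vector $(h_a,\dot h_a)_{a\le k}$ with mean $(\omega_a,\dot\omega_a)_{a\le k}$ and covariance $\Gamma(x)$. Put $g_a=g(y,h_a,\tau_a)$ and $\dot g_a=g_a'\,(\dot h_a+\dot\tau_ag_a)$. We require the $2\times2$ blocks of $\Gamma$ to satisfy
$$
\Gamma_{ab}(x)=\pi_{ab}\,m\,\mathbb E_P[\psi_a\psi_b^T],\qquad
\psi_a=\begin{pmatrix}x^TR_aX\,g_a\\ x^T\dot R_aX\,g_a+x^TR_aX\,\dot g_a\end{pmatrix}, \tag{7}
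$$
where $g_a$ and $\dot g_a$ are those of the random point $(X,Y)$.

**Proposition 4 (Covariance across coalitions).** Equation (7) has a unique positive semidefinite solution whose entries are quadratic forms in $x$ and which satisfies $\operatorname{Var}h_a=c_a$ and $\operatorname{Cov}(h_a,\dot h_a)=\dot c_a/2$. Its entries are $O(|x|^2)$. There is a continuous covariance kernel $\Gamma^\circ$ on $[0,1]$ such that $\Gamma_{ab}=\Gamma^\circ(t_a,t_b)$ for $a\ne b$ and $\Gamma_{aa}\succeq\Gamma^\circ(t_a,t_a)$.

For a fixed point $z$, we can therefore write
$$
(h_t,\dot h_t)=(\omega_t,\dot\omega_t)+(W_t,\dot W_t)+\text{independent Gaussian noise},
$$
where $(W,\dot W)$ is a centered Gaussian process with kernel $\Gamma^\circ$. The process represents the randomness of the dataset. The noise represents the choice of a coalition within it, which is what data Shapley averages out. Define
$$
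\Psi_t=g_t\dot h_t+\tfrac12\dot\tau_tg_t^2,\qquad \Phi(z)=\int_0^1\mathbb E\big[\Psi_t\mid W,\dot W\big]\,dt. \tag{8}
$$

**Theorem 5 (The law of data Shapley).** For every fixed integer $k\ge1$,
$$
\mathbb E_B\big[(m\,\phi(z^*;B))^k\big]=\mathbb E\big[\Phi(z^*)^k\mid z^*\big]+O_\prec(m^{-1/4}).
$$
The 2-Wasserstein distance between the conditional laws of $m\phi(z^*;B)$ and $\Phi(z^*)$ given $z^*$ tends to zero in probability as $m\to\infty$.

The theorem determines how well any price based on the point alone can match data Shapley. Let $\bar g_t(z)=\mathbb E[g_t]$, and define the interaction of two points by
$$
\iota(z,\tilde z)=\int_0^1t\,\partial_s\big[\bar g_t(z)\;x^TR_t\tilde x\;\bar g_t(\tilde z)\big]\,dt, \tag{9}
$$
where $\partial_s\bar g_t=\mathbb E[\dot g_t]$ and $\partial_sR_t=\dot R_t$.

**Corollary 6 (When data Shapley concentrates).** Let $\phi_1,\dots,\phi_m$ be the data Shapley values of $(z_1,\dots,z_m)\sim P^m$. Let $Z,\tilde Z\sim P$ be independent, and put $\mathcal V=\mathbb E\operatorname{Var}(\Phi(Z)\mid Z)$. Then
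$$
\min_f\ \mathbb E\Big[\frac1m\sum_{i=1}^m\big(m\phi_i-f(z_i)\big)^2\Big]=\mathcal V+O_\prec(m^{-1/4}),
\qquad m\,\mathbb E\,\iota(Z,\tilde Z)^2\le\mathcal V\le C\,\frac pm .
$$
The minimum is over all measurable functions and is attained at $f=m\nu$.

In both examples below, $\alpha=m/p>0$ is fixed, $X$ is uniform on $\{\pm p^{-1/2}\}^p$, $Q=P$ and $v=\ell$. Details are in Appendix B.

**Example 1 (Ridge regression).** Let $\ell=(y-h)^2/2$ and $Y=\theta\operatorname{sign}(X_1)+e$, with independent noise $e\sim\mathcal N(0,\sigma_e^2)$ and $\sigma_e>0$. Define $\tau>0$ and $r=\tau/(1+\tau)$ by $1=(\gamma+s\alpha)\tau+t\alpha r$. Let $\xi_j,\tilde\xi_j$ be independent standard normal variables, and put
$$
W=\sum_{j\ge1}(\sqrt\alpha\,tr)^j(\sigma_e\xi_j+\gamma\theta\tau\tilde\xi_j),\qquad c=(\sigma_e^2+\gamma^2\theta^2\tau^2)\frac{t\alpha r^2}{1-t\alpha r^2}.
$$
Then
$$
\Phi(z)=-\frac12\,\partial_s\Big|_{s=0}\int_0^1(1-r)\Big[\big(e+\gamma\theta\tau\operatorname{sign}(x_1)-W\big)^2+c-\operatorname{Var}W\Big]dt .
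$$
For all $\alpha,\gamma>0$, the variance of $\Phi(z)$ is at least a positive constant independent of $z$ and $m$. Hence no function of the point approximates its data Shapley value consistently.

**Example 2 (Logistic regression).** Let $\ell=\log(1+e^{-yh})$. Let $Y$ equal $\operatorname{sign}(X_1)$, flipped independently with probability $\pi_0\in(0,1)$. For every sufficiently large fixed $\gamma$,
$$
\mathcal V\ge\pi_0(1-\pi_0)\,\alpha^3/(32\gamma^2)^2 .
$$
So concentration also fails in classification.

## 5 Concluding remarks

We have determined the mean and the limiting law of data Shapley for penalized convex learning in high dimensions. The mean depends on the point through its label, predicted value, prediction variance and leverage, and the sensitivities of the last three to the test loss. The realized value also contains a dataset effect, which averaging over coalitions does not remove.

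The analysis requires a fixed positive penalty and a smooth test loss, so it covers smoothed accuracy but not the zero-one loss. It also excludes inputs with a few directions of diverging variance. We do not claim that the exponent $1/4$ is optimal, and we do not analyze the estimation of (4) from a finite reference sample.

# Appendix

## A Proofs

### A.1 Basic estimates

We write $\lesssim$ for inequality up to a constant of the kind allowed in Section 2. Matrices carry the operator norm unless the Frobenius norm $\|\cdot\|_F$ is indicated. All estimates are uniform in $s$, in indices and in index sets. Estimates with $\prec$ may be multiplied, summed, maximized over at most $m$ terms and passed through conditional expectations.

Let $d=\ell''(y,h+\tau g)\in[0,L_2]$. From (3),
$$
|g|\le|\ell'(y,h)|,\qquad g'=-\frac d{1+\tau d},\qquad \partial_\tau g=gg'. \tag{10}
$$
Put $\zeta=1+|\ell'(y,0)|+|v'(y,0)|$. Call a function of $z$ and finitely many real arguments *tame* if it and each of its derivatives in those arguments is bounded by a fixed polynomial in $\zeta$ and the arguments. For $\tau\in[0,2/\gamma]$, the functions $g$ and $v'$ are tame, and $g',g'',g'''$ are bounded.

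**(E1)** If an admissible $x$ is independent of a matrix $M$ with $\|M\|_F\prec a$, then $Mx\prec a/\sqrt m$. This follows from Minkowski's inequality applied to $|Mx|^2$, row by row.

**(E2)** For an admissible distribution and any function $f$,
$$
|m\mathbb E[Xf]|\lesssim\sqrt m\|f\|_{L^2},\qquad \|m\mathbb E[XX^Tf]\|\lesssim\|f\|_{L^2},\qquad \|m\mathbb E[XX^Tf]\|_F\lesssim\sqrt m\|f\|_{L^2}.
$$
The first two bounds follow from Cauchy–Schwarz. With a tilde denoting an independent copy, the square of the third quantity is $m^2\mathbb E[(X^T\tilde X)^2f\tilde f]\le m^2\mathbb E[(X^T\tilde X)^2f^2]$.

**(E3)** Let $F(B,z^*)$ take values in a Hilbert space. Suppose that, for each $i$, $F-F^{(i)}\prec a$ for some $F^{(i)}$ that does not depend on $z_i$. Then $F-\mathbb E_BF\prec\sqrt m\,a$. Indeed, the Doob martingale differences satisfy $\|D_i\|_{L^q}\le2\|F-F^{(i)}\|_{L^q}$, and $\|\sum D_i\|_{L^q}^2\le C_q\sum\|D_i\|_{L^q}^2$ for $q\ge2$ (Burkholder, 1988).

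**(E4)** For at most $m$ independent admissible points, $A=\sum x_ix_i^T\prec1$. To see this, let $A_i=A-x_ix_i^T$ and let $q\ge2$ be an integer. Expanding $x_i^TA^{q-1}x_i$ gives $2^{q-1}$ products $\prod_jx_i^TA_i^{r_j}x_i$ with $\sum r_j\le q-1$. By Hölder's inequality and $|x_i|\le1$, each is at most $1+x_i^TA_i^{q-1}x_i$. Summing over $i$ gives $\mathbb E\operatorname{tr}A^q\lesssim m+\mathbb E\operatorname{tr}A^{q-1}$. Hence $\mathbb E\operatorname{tr}A^q\lesssim m$ for every $q$.

The next lemma lets us differentiate an estimate without weakening it.

**Lemma 7.** Let $F(s)$ be a smooth random function on $[-s_0,s_0]$ with $F\prec m^{-a}$. Suppose that $\partial_s^rF\prec m^{C_0}$ for every $r$, where $C_0$ does not depend on $r$. Then $\partial_sF\prec m^{-a}$.

*Proof.* By Taylor's formula, there are constants $c_0,\dots,c_{r-1}$ such that
$$
\Big\|\partial_sF(s)-\eta^{-1}\sum_jc_jF(s+j\eta)\Big\|_{L^q}\lesssim|\eta|^{r-1}\sup_s\|\partial_s^rF\|_{L^q}.
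$$
Take $|\eta|=s_0m^{-\varepsilon}/r$, with the sign chosen to stay in the interval, and take $(r-1)\varepsilon>C_0+a$. ∎

### A.2 Proof of Proposition 1

Here $S$ consists of fewer than $m$ independent admissible points, not necessarily identically distributed, and $z$ is one more such point. Let $\mathcal L$ be the objective (2) plus $sV$. Let $\beta$ be its minimizer, $H=\nabla^2\mathcal L(\beta)$ and $G=H^{-1}$. A superscript $+$ refers to $S\cup\{z\}$, and $\delta=\beta^+-\beta$.

Evaluate $g$, $g'$ and $d$ at $h=x^T\beta$ and $\tau=x^TGx$. Put $\mathcal M=\ell(y,h+\tau g)+\tau g^2/2$. By (3), $\partial_h\mathcal M=-g$ and $\partial_\tau\mathcal M=-g^2/2$.

**Lemma 8.** We have $\beta\prec\sqrt m$ and $\delta\prec1$. Each of the following is $O_\prec(m^{-1/2})$:
$$
\delta-gGx,\qquad \max_{i\in S}|x_i^T\delta|,\qquad \ell'(y,x^T\beta^+)+g,
$$
$$
H^+-H-d\,xx^T,\qquad \ell''(y,x^T\beta^+)G^+x+g'Gx,\qquad \min\mathcal L^+-\min\mathcal L-\mathcal M .
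$$

*Proof.* Strong convexity, (E2) and (E4) give $|\beta|\lesssim|\nabla\mathcal L(0)|\prec\sqrt m$. By (E1), $h\prec1$, $g\prec1$ and $\max_i|x_i^TGx|\prec m^{-1/2}$. For every $u$,
$$
\|\nabla^2\mathcal L(\beta+u)-H\|\lesssim\Big\|\sum_{i\in S}x_ix_i^T\Big\|\max_{i\in S}|x_i^Tu|+|u|/\sqrt m. \tag{11}
$$
Let $u=gGx$. By (3),
$$
\nabla\mathcal L^+(\beta+u)=\nabla\mathcal L(\beta+u)-\nabla\mathcal L(\beta)-Hu\prec m^{-1/2}.
$$
Strong convexity gives $\delta-u\prec m^{-1/2}$ and $\mathcal L^+(\beta+u)-\min\mathcal L^+\prec m^{-1}$. The first four estimates follow from this and (11). The fifth follows from the fourth, because $d(H+dxx^T)^{-1}x=-g'Gx$. The last follows from $\mathcal L(\beta+u)-\mathcal L(\beta)=\tau g^2/2+O_\prec(m^{-1/2})$. ∎

**Lemma 9.** For every $r\ge0$ and every sample of at most $m$ independent admissible points,
$$
\partial_s^r\beta\prec\sqrt m,\qquad \max_i|x_i^T\partial_s^r\beta|\prec1,\qquad \partial_s^rG\prec1.
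$$
Moreover, $\partial_s^r\delta\prec1$.

*Proof.* We use induction on $r$, for all samples at once. At each order it suffices to bound $\partial_s^r\beta$ and $\partial_s^r\delta$. These bounds and (E1) give $x^T\partial_s^r\beta^+\prec1$, and any sample point can play the role of $z$. The chain rule, (E2) and (E4) then give $\partial_s^rH\prec1$ and $\partial_s^rG\prec1$. Lemma 8 covers $r=0$.

Let $r\ge1$. Differentiating $\partial_s\beta=-G\nabla V(\beta)$ a further $r-1$ times gives $\partial_s^r\beta\prec\sqrt m$. Put
$$
\bar H=\int_0^1\nabla^2\mathcal L(\beta+\lambda\delta)\,d\lambda,\qquad b=\bar H^{-1}x.
$$
The optimality conditions give the exact identity $\delta=g(y,h,x^Tb)\,b$. Since $\partial_s^jh\prec1$ for $j\le r$, it is enough to show that $\partial_s^jb\prec1$ for $j\le r$.

Differentiate $\bar Hb=x$ repeatedly. The induction hypothesis, (E2) and (E4) bound every resulting term except
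$$
\int_0^1\sum_{i\in S}\ell'''\big(y_i,x_i^T(\beta+\lambda\delta)\big)\,(x_i^Tu_\lambda)(x_i^Tb)\,x_i\,d\lambda,\qquad u_\lambda=\partial_s^r(\beta+\lambda\delta)\prec\sqrt m .
$$
By (11) and Lemma 8, $b-Gx\prec m^{-1/2}$, so $\max_i|x_i^Tb|\prec m^{-1/2}$. The integrand therefore has norm $\lesssim\|\sum x_ix_i^T\|\,|u_\lambda|\max_i|x_i^Tb|\prec1$. ∎

The error terms that we differentiate below are built from $\beta$, $G$ and the data using sums, products, tame functions, expectations and inverses of uniformly positive matrices. By Lemma 9, (E1) and (E2), further derivatives of these expressions cost no further power of $m$. Hence Lemma 7 applies to them.

*Proof of Proposition 1.* The envelope theorem gives $\partial_s(\min\mathcal L^+-\min\mathcal L)=V(\beta^+)-V(\beta)$, which equals $-m\Delta(z;S)$ at $s=0$. Apply Lemma 7 to the last estimate of Lemma 8. ∎

### A.3 Proof of Proposition 2

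The case $t=0$ is trivial. Write $h=\omega+\sigma\xi$, where $\sigma=\sqrt c$ and $\xi$ is standard normal. Put $\langle F\rangle=tm\,\mathbb E_P\mathbb E_\xi F$ and $\|F\|_t=\langle F^2\rangle^{1/2}$. For tame $F$ we have $\partial_c\mathbb E_\xi F=\frac12\mathbb E_\xi F''$, including at $c=0$. By (E2), $T_{t,s}$ and its first two derivatives are therefore bounded by a fixed polynomial in $\|w\|$.

**[Step 1] A contraction.** Every solution has $\|K\|\lesssim1$, so $\tau(x)$ is comparable to $|x|^2$. By (10), $0\le-\tau g'\le\rho:=L_2/(\gamma+L_2)<1$ when $|x|\le1$.

Take two solutions with parameters $t_a$ and $t_b$, a number $\pi\le\min(t_a,t_b)$, and any coupling of $h_a$ and $h_b$ given $Z$. Define
$$
\mathcal Af(x)=\pi m\,\mathbb E\big[(x^TR_aX)(x^TR_bX)\,g_a'g_b'\,f(X)\big],\qquad \|f\|_*=\sup_{x\ne0}\frac{|f(x)|}{\sqrt{\tau_a(x)\tau_b(x)}} .
$$
Each solution satisfies $\langle(x^TRX)^2g'^2\tau(X)\rangle\le\rho\,x^TRKRx\le\rho\tau(x)$. By Cauchy–Schwarz,
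$$
\|\mathcal Af\|_*\le\rho\|f\|_*. \tag{12}
$$
On quadratic forms, $\|\cdot\|_*$ is equivalent to the operator norm. When only one solution is involved, we take $\pi=t$ and $h_a=h_b$.

We need the following fact to handle inputs with zero variance.

(Z) *If a quadratic form $f$ satisfies $f=\mathcal Af$ on $\{c=0\}$, then $|f(x)|\le A\sigma(x)|x|$ for some finite $A$.*

Suppose $c(x)=\langle(x^TRX)^2g^2\rangle=0$. Then, for almost every $Z$ with $x^TRX\ne0$, the function $g$ vanishes for all $\xi$. This forces $c(X)=0$ or $g'=0$. Thus $f=\mathcal A(f\mathbf 1_{c=0})$ on $\{c=0\}$, and (12) gives $f\mathbf 1_{c=0}=0$. A quadratic form that vanishes on the subspace $\{c=0\}$ satisfies the stated bound.

**[Step 2] Existence and uniqueness.** For a solution, put $J=RXg$ and $u=h+\tau g=\omega+\sigma\xi+X^TJ$. Then $c(x)=\langle(x^TJ)^2\rangle$ and $g=-\ell'(Y,u)$.

Take two solutions $a,b$ at the same $t$ and use the same $\xi$ for both. Gaussian integration by parts and $Xg_a=(\gamma I+K_a)J_a$ give
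$$
\langle g_au_b\rangle=\gamma\mu_a^T\mu_b+\langle g_a'\sigma_a\sigma_b\rangle+\langle J_a^T(\gamma I+K_a)J_b\rangle\le\gamma\big(\mu_a^T\mu_b+\langle J_a^TJ_b\rangle\big). \tag{13}
$$
The inequality uses $K_a=-\langle XX^Tg_a'\rangle$, $g_a'\le0$ and $x^T\langle J_aJ_b^T\rangle x\le\sigma_a\sigma_b$. It is an equality when $a=b$.

Convexity of $\ell$ now gives
$$
0\ge\langle(g_a-g_b)(u_a-u_b)\rangle\ge\gamma\big(|\mu_a-\mu_b|^2+\langle|J_a-J_b|^2\rangle\big).
$$
So the two solutions share $\mu$ and $J$, and hence $\sigma$, $u$, $g$, $d$ and $\Omega$. By (10), $g_a'-g_b'=g_a'g_b'(\tau_a-\tau_b)$. The identity $R_a-R_b=R_a(K_b-K_a)R_b$ becomes $\tau_a-\tau_b=\mathcal A(\tau_a-\tau_b)$. By (12), $R_a=R_b$, which proves uniqueness.

For an a priori bound, let $\mathcal E^2=|\mu|^2+\langle|J|^2\rangle$, so that $\|u\|_t\lesssim\mathcal E$. By (13) and convexity,
$$
\gamma\mathcal E^2=\langle gu\rangle\le\langle|\ell'(Y,0)u|\rangle\lesssim\sqrt m\,\mathcal E .
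$$
Hence $|\mu|\lesssim\sqrt m$ and $\mathbb E_Pc\lesssim\langle|J|^2\rangle/m\lesssim1$. Since $c\lesssim\|\Omega\|$, (E2) gives $\|\Omega\|\lesssim1+\|c\|_{L^2}\lesssim1+\|\Omega\|^{1/2}$. Thus $\|w\|\lesssim1$, uniformly in $t$.

For existence, apply Brouwer's theorem to $T_t$ followed by radial retraction onto a large ball in the cone $\{K,\Omega\succeq0\}$. The fixed point satisfies $w=\lambda T_t(w)=T_{\lambda t}(w)$ for some $\lambda\le1$. The a priori bound keeps it off the bounding sphere, so $\lambda=1$.

**[Step 3] The linearized system.** Suppose $(I-DT_t)w'=w^\circ$ with $\|w^\circ\|\le1$. We show that $\|w'\|\lesssim1$, which proves bounded invertibility in finite dimension.

In Steps 3 and 4, dots refer to the direction $w'-w^\circ$. It satisfies
$$
\begin{aligned}
\gamma\dot\mu&=\big\langle X\,(g'\dot\omega+\tfrac12g''\dot c+gg'\dot\tau+f_1)\big\rangle,\\
\dot K&=-\big\langle XX^T(g''\dot\omega+\tfrac12g'''\dot c+(gg')'\dot\tau+f_2)\big\rangle,\\
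\dot\Omega&=\big\langle XX^T(2gg'\dot\omega+(gg')'\dot c+2g^2g'\dot\tau+f_3)\big\rangle .
\end{aligned} \tag{14}
$$
The functions $f_j(Z)$ come from $DT_tw^\circ$ and have bounded moments of every order.

Put $\mathcal TF(x)=\langle(x^TRX)^2F\rangle$. By Cauchy–Schwarz, $\|\mathcal TF\|_*\lesssim m^{-1/2}\|F\|_t$. By (12), the equation
$$
c_0=\mathcal Ac_0+\mathcal T(f_3-2gf_1)
$$
defines a quadratic form with $\|c_0\|_*\lesssim1$. On $\{c=0\}$, we have $\Omega Rx=0$ and $\mathcal T$ annihilates every term with a factor $g$. Thus $\dot c-c_0=\mathcal A(\dot c-c_0)$ there. By (Z), we may write $\dot c-c_0=2\sigma\eta$, where $\eta$ is bounded on the unit ball and vanishes when $\sigma=0$. Define
$$
\vartheta=\dot\omega+\eta\xi+g\dot\tau,\qquad f_0=\tfrac12g''c_0+f_1,\qquad \dot g=g'\vartheta+f_0,
$$
$$
\dot J=RX\dot g+\dot RXg,\qquad \kappa=\mathbb E_\xi\big[g''\vartheta+g'^2\dot\tau+\tfrac12g'''c_0\big]+f_2 .
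$$
Integration by parts in $\xi$ turns (14) into
$$
\gamma\dot\mu=\langle X\dot g\rangle,\qquad \dot K=-\langle XX^T\kappa\rangle,\qquad \dot\Omega=\big\langle XX^T(2g\dot g+g'^2c_0+f_3-2gf_1)\big\rangle. \tag{15}
$$
The last equation and the definition of $c_0$ give $\sigma\eta=x^T\langle J\dot J^T\rangle x$. By Cauchy–Schwarz, $\eta^2\le x^T\langle\dot J\dot J^T\rangle x$.

**[Step 4] An energy estimate.** Put $\dot u=\vartheta+\tau\dot g=\dot\omega+\eta\xi+X^T\dot J$ and $\mathcal E_1^2=|\dot\mu|^2+\langle|\dot J|^2\rangle$. We have
$$
\mathbb E_\xi[\xi\dot g]=\eta\,\mathbb E_\xi g'+\sigma(\kappa-f_2),\qquad X\dot g=(\gamma I+K)\dot J+\dot KJ.
$$
Together with Step 3, these identities give
$$
\begin{aligned}
\langle\dot g\,\dot\omega\rangle&=\gamma|\dot\mu|^2,\\
\langle\dot g\,\eta\xi\rangle&\ge-\langle\dot J^TK\dot J\rangle-\langle\dot J^T\dot KJ\rangle-\langle\sigma\eta f_2\rangle,\\
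\langle\dot g\,X^T\dot J\rangle&=\gamma\langle|\dot J|^2\rangle+\langle\dot J^TK\dot J\rangle+\langle\dot J^T\dot KJ\rangle .
\end{aligned}
$$
Summing, $\langle\dot g\dot u\rangle\ge\gamma\mathcal E_1^2-\langle\sigma\eta f_2\rangle$. On the other hand,
$$
\dot g\dot u=g'(1+\tau g')\vartheta^2+(1+2\tau g')f_0\vartheta+\tau f_0^2\le|f_0\vartheta|+\tau f_0^2 .
$$
We also have $\|\eta\|_t+\|\dot u\|_t\lesssim\mathcal E_1$, $\|f_0\|_t+\|\sigma f_2\|_t\lesssim\sqrt m$ and $|\vartheta|\le|\dot u-\tau f_0|/(1-\rho)$. Therefore $\mathcal E_1^2\lesssim\sqrt m\,\mathcal E_1+m$. It follows that $|\dot\mu|$, $\|\vartheta\|_t$ and $\|\dot g\|_t$ are all $O(\sqrt m)$.

By (15), $\dot\tau=\mathcal T\kappa=\mathcal A\dot\tau+\mathcal T(g''\vartheta+\frac12g'''c_0+f_2)$. So (12) gives $\|\dot R\|\lesssim1$, and hence $\|\dot K\|\lesssim1$. Hölder's inequality in the last equation of (15) gives $\|\dot\Omega\|\lesssim1$. This proves bounded invertibility.

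**[Step 5] Stability.** By Taylor's formula, there is a constant $\varepsilon_0>0$ such that
$$
\|w-w_t\|\le\varepsilon_0\quad\Longrightarrow\quad\|w-w_t\|\lesssim\|w-T_t(w)\|. \tag{16}
$$
Uniqueness and boundedness make $w_t$ continuous in $t$. Applying (16) to $w=w_{t'}$ shows that it is Lipschitz. By (5), $\dot w_t$ is bounded and Lipschitz too. ∎

### A.4 Proof of Proposition 4

Write (7) as $\Gamma=\mathcal G(\Gamma)$. Call the entries $\operatorname{Var}h_a$ and $\operatorname{Cov}(h_a,\dot h_a)$ *prescribed*. Let $\mathcal S$ be the set of positive semidefinite matrices of quadratic forms whose prescribed entries are $c_a$ and $\dot c_a/2$.

The third equation of (14) holds for $\dot w_t$ with $f_3=0$. Hence (Z) applies to $\dot c_a$, and $\mathcal S$ contains a block-diagonal element. The same equation and Gaussian integration by parts show that $\mathcal G$ preserves the prescribed entries. It also preserves positive semidefiniteness, since $(\pi_{ab})$ is the second-moment matrix of independent Bernoulli$(t_a)$ variables. So $\mathcal G$ maps $\mathcal S$ into itself.

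The *level* of any other entry is its number of dots: 0, 1 or 2. Along the segment from $\tilde\Gamma$ to $\Gamma$, the derivative of a Gaussian expectation $\mathbb EF$ is $\frac12\sum_{j,l}(\Gamma-\tilde\Gamma)_{jl}\mathbb E\,\partial_j\partial_lF$. Since $\dot g_a$ is affine in $\dot h_a$ with slope $g_a'$, an unprescribed entry of $\mathcal G(\Gamma)$ depends only on:

- the same entry of $\Gamma$, through an operator of the form $\mathcal A$;
- prescribed entries and entries of lower level.

Thus, for an unprescribed entry $j$ and any positive semidefinite $\Gamma,\tilde\Gamma$,
$$
\|\mathcal G(\Gamma)_j-\mathcal G(\tilde\Gamma)_j\|_*\le\rho\|\Gamma_j-\tilde\Gamma_j\|_*+C\max_l\|\Gamma_l-\tilde\Gamma_l\|. \tag{17}
$$
Here $l$ ranges over prescribed and lower-level entries, and $C$ is a fixed polynomial in the norms of $\Gamma$ and $\tilde\Gamma$.

On $\mathcal S$, integration by parts shows that the entry $f=\operatorname{Var}\dot h_a$ is mapped to $\mathcal Af+f^\circ$. The quadratic form $f^\circ$ depends only on the prescribed entries and has $\|f^\circ\|_*\lesssim1$. Under iteration, this entry therefore converges to a limit of norm $O(1)$. Positive semidefiniteness bounds all other entries. Applying (17) level by level shows that the iterates converge to a unique fixed point, whose entries are $O(|x|^2)$.

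By uniqueness and boundedness, an off-diagonal block is a continuous function $\Gamma^\circ(t_a,t_b)$. Repeating each $t_a$ many times and averaging the copies shows that $\Gamma^\circ$ is a covariance kernel. Finally, $\Gamma_{aa}-\Gamma^\circ(t_a,t_a)$ is half the covariance of the difference of two copies. ∎

### A.5 Proofs of Theorems 3 and 5

Fix index sets $I_1,\dots,I_k\subseteq\{1,\dots,m-1\}$. We omit the subscript when only one set is involved. A superscript $(i)$ means that $z_i$ is removed from every set. We write $\mathbb E_i$ for integration over $z_i$, and $\mathbb E_Z$ for integration over a fresh point. Steps 1–3 hold for all $s$, and different sets may use different values of $s$.

**[Step 1] Concentration of the inverse Hessian.** For deterministic $M$ with $\|M\|\le1$, we claim that
$$
x^{*T}M(G-G^{(i)})x^*\prec m^{-1},\qquad x^{*T}M(G-\mathbb EG)x^*\prec m^{-1/2}. \tag{18}
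$$
By (E3), it suffices to prove the first bound. Use the notation of Lemma 8 with $z=z_i$. Put $E=H^+-H$, $u_1=GM^Tx^*$ and $u_2=Gx^*$. Then
$$
x^{*T}M(G^+-G)x^*=-u_1^TEu_2+u_1^TEG^+Eu_2 .
$$
Lemma 8 and (E1) give $Eu_1,Eu_2\prec m^{-1/2}$, which bounds the second term.

For $j\in S$, the numbers $x_j^Tu_1$, $x_j^Tu_2$ and $x_j^T\delta$ are $O_\prec(m^{-1/2})$. So are $x^Tu_1$ and $x^Tu_2$. Taylor expansion gives $u_1^TEu_2=\delta^T\chi+O_\prec(m^{-1})$, where
$$
\chi=\sum_{j\in S}\ell'''(y_j,x_j^T\beta)(x_j^Tu_1)(x_j^Tu_2)x_j+sm\,\mathbb E_Q\big[v'''(Y,X^T\beta)(X^Tu_1)(X^Tu_2)X\big].
$$
By (E2) and (E4), $\chi\prec m^{-1/2}$. It is independent of $z$, so $\delta^T\chi=g\,x^TG\chi+O_\prec(m^{-1})\prec m^{-1}$.

**[Step 2] Concentration of population matrices.** Let $F$ be tame and $Z$ admissible, and put $\Xi=m\,\mathbb E_Z[XX^TF(Z,X^T\beta_a,X^T\beta_b)]$. We claim that
$$
\|\Xi-\Xi^{(i)}\|_F\prec m^{-1/4},\qquad \|\Xi-\mathbb E\Xi\|_F\prec m^{1/4}. \tag{19}
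$$
Expand around the fits without $z_i$. By Lemma 8 and (E2), up to $O_\prec(m^{-1/2})$ in Frobenius norm, $\Xi-\Xi^{(i)}$ is a sum of at most two terms $g\,\Lambda(G^{(i)}x_i)$. Here
$$
\Lambda(u)=m\,\mathbb E_Z[XX^TF_1\,X^Tu],
$$
and $F_1$ is a first derivative of $F$. The linear map $\Lambda$ is independent of $z_i$. Its squared Hilbert–Schmidt norm is $m^2\mathbb E_{Z,\tilde Z}[(X^T\tilde X)^3F_1\tilde F_1]\prec m^{1/2}$. Now (E1) gives the first bound in (19), and (E3) gives the second.

**[Step 3] Linearization.** Let $n=|I|$, and let the fresh point have law $P$. Put $\bar\tau(x)=x^T(\mathbb EG)x$ and $\hat g(z)=g(y,x^T\beta,\bar\tau(x))$. Let $\hat g^{(i)}$ use $\beta^{(i)}$ and the same $\bar\tau$. Define
$$
A(\beta)=n\,\mathbb E_Z[X\hat g]-s\nabla V(\beta),\qquad K(\beta)=-\nabla A(\beta)=-n\,\mathbb E_Z[XX^T\hat g']+s\nabla^2V(\beta).
$$
Our candidate for an approximate solution of (4) is
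$$
\bar w=(\bar\mu,\bar K,\bar\Omega)=\big(\mathbb EA(\beta)/\gamma,\ \mathbb EK(\beta),\ n\,\mathbb E[XX^T\hat g^2]\big).
$$
Put $\bar R=(\gamma I+\bar K)^{-1}$. We have $\|\bar R\|\le2/\gamma$, and $\bar w$ and all its $s$-derivatives are $O_\prec(1)$.

By (18), $x_i^TG^{(i)}x_i-\bar\tau(x_i)\prec m^{-1/2}$. So in Lemma 8 we may replace $g$ and $g'$ by $\hat g^{(i)}(z_i)$ and $\hat g'^{(i)}(z_i)$. For $i\in I$, put
$$
\epsilon_i=-\ell'(y_i,x_i^T\beta)\,x_i-\mathbb E_Z[X\hat g].
$$
Optimality of $\beta$, Lemma 8 and (E2) give
$$
\gamma\beta-A(\beta)=\sum_{i\in I}\epsilon_i,\qquad \epsilon_i-\hat g^{(i)}(z_i)x_i\prec m^{-1/2},\qquad \mathbb E_i\epsilon_i\prec m^{-1}. \tag{20}
$$
For the last bound, both terms of $\mathbb E_i\epsilon_i$ are compared with $\mathbb E_Z[X\hat g^{(i)}]$. The scalar errors are $O_\prec(m^{-1/2})$, and (E2) gains another factor $m^{-1/2}$. In particular, $\mathbb E\beta-\bar\mu\prec1$.

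Let $D=A(\beta)+\bar K\beta$. Taylor expansion, (19) and (E1) give
$$
D-D^{(i)}=\hat g^{(i)}(z_i)\big(\bar K-K(\beta^{(i)})\big)G^{(i)}x_i+O_\prec(m^{-1/2})\prec m^{-1/4}.
$$
So $D-\mathbb ED\prec m^{1/4}$ by (E3). Also $\mathbb ED=\bar R^{-1}\bar\mu+O_\prec(1)$ and $\bar R^{-1}\beta=\sum\epsilon_i+D$. Hence (E1) yields
$$
x^{*T}(\beta-\bar\mu)=\sum_{i\in I}x^{*T}\bar R\epsilon_i+O_\prec(m^{-1/4}). \tag{21}
$$

Next, let $M$ be as in Step 1 and put $u=\bar RM^Tx^*$. Expand
$$
u^Tx^*=u^THGx^*=\sum_{i\in I}\ell''(y_i,x_i^T\beta)(u^Tx_i)(x_i^TGx^*)+u^T\big(\gamma I+s\nabla^2V(\beta)\big)Gx^* .
$$
The vector errors in Lemma 8 do not depend on $x^*$. By (E1), $\mathbb E_i$ of the $i$-th summand is therefore
$$
-u^T\mathbb E_Z[XX^T\hat g'^{(i)}]\,G^{(i)}x^*+O_\prec(m^{-3/2})=-u^T\mathbb E[XX^T\hat g']\,Gx^*+O_\prec(m^{-5/4}),
$$
where the equality uses (18) and (19). In the same way, $\nabla^2V(\beta)$ may be replaced by its mean at cost $O_\prec(m^{-1/4})$. Taking $\mathbb E_B$ gives $u^Tx^*=u^T\bar R^{-1}(\mathbb EG)x^*+O_\prec(m^{-1/4})$. With (18), this proves
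$$
x^{*T}M(G-\bar R)x^*\prec m^{-1/4}. \tag{22}
$$

**[Step 4] A joint central limit theorem.** Let $\mathbf h=(x^{*T}\beta_a,\ x^{*T}\dot\beta_a)_{a\le k}$ at $s=0$. Let $\bar{\mathbf h}$ be the same vector with $\bar\mu_a$ in place of $\beta_a$. At $s=0$, define the positive semidefinite matrix
$$
\bar\Gamma_{ab}(x)=|I_a\cap I_b|\,\mathbb E[\bar\psi_a\bar\psi_b^T],\qquad \bar\psi_a=\big(x^T\bar R_aX\hat g_a,\ \partial_s(x^T\bar R_aX\hat g_a)\big)^T .
$$
Its entries are quadratic forms of norm $O_\prec(1)$.

Let $f$ be a function on $\mathbb R^{2k}$, which may depend on $z^*$. Suppose that $f$ and its first two derivatives are bounded by a fixed polynomial times a factor, depending only on $z^*$, that is $O_\prec(1)$. Lemma 9 and (E1) give $\mathbf h-\mathbf h^{(i)}\prec m^{-1/2}$, so
$$
f(\mathbf h)=f(\mathbf h^{(i)})+\nabla f(\mathbf h^{(i)})^T(\mathbf h-\mathbf h^{(i)})+O_\prec(m^{-1}).
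$$
Multiply (21), for the set $I_a$ at parameter $s$, by $f(\mathbf h)$ and take $\mathbb E_B$. By (20), the first and last terms of this expansion contribute $O_\prec(m^{-3/2})$ for each $i$.

For the middle term, let $i\in I_a\cap I_b$ and give $I_b$ the parameter $s'$. Lemma 8 and (20), followed by (18), (19) and (22), give
$$
\begin{aligned}
\mathbb E_i\big[x^{*T}\bar R_a\epsilon_{a,i}\;x^{*T}(\beta_b-\beta_b^{(i)})\big]
&=x^{*T}\bar R_a\,\mathbb E_Z[XX^T\hat g_a^{(i)}\hat g_b^{(i)}]\,G_b^{(i)}x^*+O_\prec(m^{-3/2})\\
&=x^{*T}\bar R_a\,\mathbb E[XX^T\hat g_a\hat g_b]\,\bar R_bx^*+O_\prec(m^{-5/4}).
\end{aligned}
$$
The left side is zero when $i\notin I_b$. By Lemma 7, the estimate may be differentiated in $s'$, which handles the dotted coordinates of $\mathbf h-\mathbf h^{(i)}$.

Set $s'=0$, replace $\nabla f(\mathbf h^{(i)})$ by $\nabla f(\mathbf h)$, and sum over $i$. The resulting identity holds for every $s$. Its value and, by Lemma 7, its derivative at $s=0$ give
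$$
\mathbb E_B[(\mathbf h-\bar{\mathbf h})f(\mathbf h)]=\bar\Gamma(x^*)\,\mathbb E_B\nabla f(\mathbf h)+O_\prec(m^{-1/4}). \tag{23}
$$

Let $F$ be tame and $N\sim\mathcal N(0,\bar\Gamma(x^*))$. Put
$$
f_j(u)=\int_0^1\mathbb E_N\,\partial_jF\big(\bar{\mathbf h}+\lambda(u-\bar{\mathbf h})+\sqrt{1-\lambda^2}\,N\big)\,d\lambda .
$$
Gaussian integration by parts gives
$$
F(u)-\mathbb E_NF(\bar{\mathbf h}+N)=\sum_j\big[(u-\bar{\mathbf h})_jf_j(u)-(\bar\Gamma\nabla f_j(u))_j\big].
$$
This does not require $\bar\Gamma$ to be invertible. Applying (23) to each $f_j$, we obtain
$$
\mathbb E_BF(\mathbf h)=\mathbb E_NF(\bar{\mathbf h}+N)+O_\prec(m^{-1/4}). \tag{24}
$$

**[Step 5] Identification of the parameters.** From now on $s=0$. Take $k=1$ and $t=n/m$, and let $z^*$ have law $P$ or $Q$.

The components of $\bar w$ and $\partial_s\bar w$ are averages, as in (E2), of tame functions of $\mathbf h$, $\bar\tau(x^*)$ and $\partial_s\bar\tau(x^*)$. By (22) and Lemma 7, we may replace the last two arguments by $x^{*T}\bar Rx^*$ and its derivative. By (24), we may then replace $\mathbf h$ by a Gaussian pair $(h,\dot h)$. This pair has $\operatorname{Var}h=\bar c:=x^{*T}\bar R\bar\Omega\bar Rx^*$ and $\operatorname{Cov}(h,\dot h)=\partial_s\bar c/2$. We also have
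$$
\mathbb E[F(h)\dot h]=\mathbb E\dot h\;\mathbb EF(h)+\operatorname{Cov}(h,\dot h)\,\mathbb EF'(h). \tag{25}
$$
With (E2), these facts give
$$
\bar w-T_t(\bar w)\prec m^{-1/4},\qquad \partial_s\bar w-DT_t(\bar w)\,\partial_s\bar w-\partial_sT_{t,s}(\bar w)\prec m^{-1/4}. \tag{26}
$$

At $n=0$ we have $\bar w=w_0=0$. Increasing $n$ by one changes $\bar w$ by $O_\prec(m^{-1/2})$, by Lemma 8, (18) and (E2). It changes $w_{n/m}$ by $O(1/m)$. For large $m$, induction on $n$ using (16) and (26) therefore keeps $\bar w$ within $\varepsilon_0$ of $w_{n/m}$. So (16), followed by the bounded inverse of Proposition 2, gives
$$
\bar w-w_{n/m}\prec m^{-1/4},\qquad \partial_s\bar w-\dot w_{n/m}\prec m^{-1/4}. \tag{27}
$$
For bounded $m$, these estimates hold after enlarging the constants.

Now take any $k$ and suppose that
$$
\big||I_a\cap I_b|-\pi_{ab}m\big|\le m^{3/4}\quad\text{for all }a,b. \tag{28}
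$$
The same replacements in the definition of $\bar\Gamma$, together with (27) and Lipschitz continuity in $t$, give $\bar\Gamma-\mathcal G(\bar\Gamma)\prec m^{-1/4}$ in operator norm. By (27), the prescribed entries of $\bar\Gamma-\Gamma$ are $O_\prec(m^{-1/4})$. Applying (17) at levels 0, 1 and 2 gives
$$
\bar\Gamma-\Gamma\prec m^{-1/4}. \tag{29}
$$

**[Step 6] Moments and convergence in law.** Draw $t_1,\dots,t_k$ independently and uniformly from $(0,1]$. Given these, draw independent uniform subsets $I_a$ of size $\lceil t_am\rceil-1$. Let $S_a$ be the corresponding coalitions. By (1),
$$
\mathbb E_B[(m\phi)^k]=\mathbb E_{t,I}\,\mathbb E_B\prod_{a=1}^km\,\Delta(z^*;S_a).
$$
By Hoeffding's (1963) inequality for sampling without replacement, (28) fails with probability at most $Ce^{-\sqrt m/C}$. This event is negligible because $m\Delta\prec1$.

When (28) holds, apply Proposition 1. Replace the leverages and their derivatives using (22), Lemma 7 and (27). Then (24), (27) and (29) give
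$$
\mathbb E_B\prod_am\,\Delta(z^*;S_a)=\mathbb E\Big[\prod_a\big(g_a\dot h_a+\tfrac12\dot\tau_ag_a^2\big)\,\Big|\,z^*\Big]+O_\prec(m^{-1/4}).
$$
The factors on the right are independent given $(W,\dot W)$. Integrating over $t_1,\dots,t_k$ therefore gives $\mathbb E[\Phi(z^*)^k\mid z^*]$. This proves the moment formula of Theorem 5. For $k=1$, (25) gives Theorem 3.

Finally, put $\Theta(z)=\int_0^1(\zeta+|\omega_t|+|\dot\omega_t|)^2dt$, which has bounded moments at $z^*$. For fixed $z$, we have $\|\Phi(z)\|_{L^q}\le Cq\,\Theta(z)$ for all $q\ge1$. The laws satisfying this bound with $\Theta(z)$ replaced by a fixed $\Theta_0$ form a compact set in the 2-Wasserstein metric. Each is determined by its moments.

By compactness and the method of moments, any law whose first sufficiently many moments are sufficiently close to those of a member of this set is close to that member. Letting $m\to\infty$ and then $\Theta_0\to\infty$ proves the convergence in probability. ∎

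### A.6 Proof of Corollary 6

By exchangeability, the minimum equals $\mathbb E\operatorname{Var}(m\phi(z^*;B)\mid z^*)$ with $z^*\sim P$, and it is attained at the conditional mean $m\nu$. Theorem 5 with $k=1,2$ gives the first claim.

The covariance of $(h_t,\dot h_t)$ is $O(|x|^2)$. Jensen's inequality and the Gaussian Poincaré inequality give
$$
\operatorname{Var}\Phi(z)\le\int_0^1\operatorname{Var}\Psi_t\,dt\lesssim|x|^2\Theta(z).
$$
Since $\||X|^2\|_{L^2}\lesssim p/m$, we obtain $\mathcal V\lesssim p/m$.

For the lower bound, the gradient of $\Psi_t$ in $(h_t,\dot h_t)$ is $(\dot g_t,g_t)$. Put $q_t=(\mathbb E\dot g_t,\mathbb Eg_t)^T$, evaluated at $z$. The projection of $\Phi(z)$ onto the linear span of the process is $\int_0^1(W_t,\dot W_t)q_t\,dt$. Let $\tilde W$ denote the pair of processes attached to $\tilde Z$. By (7), the projection has variance
$$
m\,\mathbb E\Big[\Big(\int_0^1t\,q_t^T\,\mathbb E[\psi_t\mid\tilde Z,\tilde W]\,dt\Big)^2\Big]\ge m\,\mathbb E\,\iota(z,\tilde Z)^2 ,
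$$
where the inequality is Jensen's inequality in $\tilde W$. Averaging over $z$ completes the proof. ∎

## B Details for the examples in Section 4

Both distributions are admissible, and they satisfy $|X|=1$ and $m\,\mathbb E[XX^T]=\alpha I$. By the uniqueness in Propositions 2 and 4, it suffices to exhibit solutions whose matrices are multiples of the identity.

### B.1 Details for Example 1

Here $g=(1-r)(y-h)$. Direct substitution shows that (4) is solved by $R=\tau I$, $\omega=(1-\gamma\tau)\theta\operatorname{sign}(x_1)$ and the stated $c$.

Let the coalitions $a$ and $b$ have parameters $s$ and $s'$. The first entry of (7) becomes
$$
c_{ab}=\pi_{ab}\,\alpha\,r_ar_b\,(\sigma_e^2+\gamma^2\theta^2\tau_a\tau_b+c_{ab}).
$$
Since $t\alpha r<1$ and $r<1$, its solution is
$$
c_{ab}=(\sigma_e^2+\gamma^2\theta^2\tau_a\tau_b)\sum_{j\ge1}(\pi_{ab}\,\alpha\,r_ar_b)^j .
$$
This is a smooth covariance kernel. Its derivatives in $s$ and $s'$ solve the remaining entries of (7). For $\pi_{ab}=t_at_b$, it is the covariance of the stated process $W$. The formula for $\Phi$ follows from $\Psi_t=-\frac12\partial_s[(1-r)(y-h_t)^2]$.

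The variable $\Phi(z)$ is a quadratic polynomial in the $\xi_j$ and $\tilde\xi_j$. The coefficient of $\xi_j^2$ is
$$
a_j=-\frac{\sigma_e^2\alpha^j}2\int_0^1t^{2j}r^{2j-1}\big(2j-(2j+1)r\big)\,\dot r\,dt .
$$
The equation for $\tau$ gives $\dot r<0$ and $r\le1/(1+\gamma)$. Hence $a_j>0$ whenever $2j\gamma>1$. By orthogonality of Hermite polynomials, $\operatorname{Var}\Phi(z)\ge2a_j^2$, which depends on neither $z$ nor $m$.

### B.2 Details for Example 2

Let $\chi=Y\operatorname{sign}(X_1)$, which is independent of $X$. Write $\omega=\theta\operatorname{sign}(x_1)$. Evaluate $g$, $\ell'$ and $\ell''$ at label $1$ and $h=\chi\theta+\sqrt c\,\xi$. Then (4) reads
$$
\gamma\theta=t\alpha\,\mathbb E[\chi g]-s\alpha\,\mathbb E[\chi\ell'],\qquad \tau^{-1}=\gamma-t\alpha\,\mathbb Eg'+s\alpha\,\mathbb E\ell'',\qquad c=t\alpha\tau^2\,\mathbb Eg^2 .
$$
As $\gamma\to\infty$, uniformly in $t$, we have $\theta=O(\gamma^{-1})$, $\tau=\gamma^{-1}+O(\gamma^{-2})$ and $c=O(\gamma^{-2})$. Differentiating the three equations gives
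$$
\dot\theta=O(\gamma^{-1}),\qquad \dot\tau=-\frac\alpha{4\gamma^2}+O(\gamma^{-3}),\qquad \dot c=O(\gamma^{-3}).
$$
Let $g_\pm=\mathbb E[g\mid\chi=\pm1]$. Then $g_\pm=\frac12+O(\gamma^{-1})$ and $\dot g_\pm=\mp\dot\theta/4+O(\gamma^{-2})$. It follows that
$$
\partial_s(\tau g_+g_-)=-\frac{\alpha}{16\gamma^2}+O(\gamma^{-3}).
$$
If exactly one of $z$ and $\tilde z$ has a flipped label, (9) therefore gives
$$
\iota(z,\tilde z)=-y\tilde y\,(x^T\tilde x)\,\frac\alpha{32\gamma^2}\big(1+O(\gamma^{-1})\big).
$$
This event has probability $2\pi_0(1-\pi_0)$ and is independent of the inputs. Since $m\,\mathbb E(X^T\tilde X)^2=\alpha$, the lower bound in Corollary 6 proves the claim.
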